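\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\DT}{\Delta_\Theta}
\newcommand{\DX}{\Delta_X}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Two Experts Determine the Optimal Entropy and the Asymptotically Exact
Constant Regret under Ordered Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reid, Frongillo and Williamson proved that a $\Phi$-mixable loss admits the
constant regret bound $D_\Phi(\delta_\theta,\pi)$, and asked which entropy $\Phi$
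is best. For fully observed outcomes the answer is now known to be Shannon
entropy. We extend their bound, and make it sharp, for every game whose feedback
channels are ordered by informativeness. If $\psi$ is the support function of the
regret bounds achievable with two experts, then the entropy
$-\sum_\theta\psi(\mu_\theta)$ is optimal for any number $K$ of experts. It is
within a factor of two of every strategy at every prior, and the minimax regret is
$(1+o(1))K\psi(1/K)$, uniformly over games. Each Tsallis entropy of order in
$(0,1)$ is the leading term of the optimal entropy of some game. For example, under
square loss with the outcome revealed with probability equal to the forecast, the
minimax regret over an unlimited number of rounds is $(4+o(1))\sqrt K$.
\end{abstract}

\section{Introduction}

Under a sufficiently curved loss, a player who combines the forecasts of $K$
experts can stay within a constant of each of them for ever. Vovk's aggregating
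algorithm does this by a Bayesian style of update that is governed by Shannon
entropy \cite{Vovk98}. Reid, Frongillo and Williamson \cite{RFW} replaced Shannon
entropy by a general convex function $\Phi$, obtained a constant regret bound for
each admissible choice, and asked for the best one. Later work showed that the
extra freedom does not lower the bound when the player sees every outcome
\cite{MW}.

Often, however, the prediction affects what is seen. A loan that is judged unlikely
to be repaid is rarely granted, and a shop that stocks little learns little about
demand. In such games the choice of entropy determines even the order of growth of
the regret in $K$. We find the best entropy for all of them, provided only that any
two predictions can be compared by how much they reveal. It is a sum of one term
per expert, and that term is given by the game with two experts. The table places
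this among the earlier results.

\begin{center}
\begin{tabular}{llll}
\toprule
Source & Feedback & Entropy & Regret\\
\midrule
\cite{Vovk98,VZ} & full & Shannon & $\eta^{-1}\log K$, optimal\\
\cite{RFW} & full & any admissible $\Phi$ & at most $D_\Phi(\delta_\theta,\pi)$\\
This paper & ordered & $-\sum_\theta\psi(\mu_\theta)$ & $K\psi(1/K)$, optimal up to $1+o(1)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Prediction With Expert Advice and Ordered Feedback}

A \emph{game} consists of a finite set $X$ of outcomes, a finite set $Y$ of signals,
a nonempty set $\cP$ of predictions, a loss $\ell:\cP\to[0,\infty)^X$, and a channel
$W_p(y|x)$ for each $p\in\cP$. We assume no convexity, smoothness or boundedness.
The experts form a finite set $\Theta$ of size $K\ge2$. We write $\DT$ for the
distributions on $\Theta$, $\ri\DT$ for those of full support, and $\delta_\theta$
for a point mass. Logarithms are natural unless a base is shown, and $H$ is Shannon
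entropy.

In round $t$ the environment announces advice $p^t_\theta\in\cP$ for each $\theta$
and secretly fixes $x^t\in X$. These choices may depend on all earlier rounds. The
player draws $p^t$ from a finitely supported distribution, which may depend on the
advice so far and on its earlier predictions and signals. It then sees only
$y^t\sim W_{p^t}(\cdot|x^t)$. A strategy \emph{guarantees} $r\in\R^\Theta$ if
\[
\E\sum_{t=1}^T\bigl(\ell_{x^t}(p^t)-\ell_{x^t}(p^t_\theta)\bigr)\le r_\theta
\]
for every $\theta$, every $T\ge0$ and every environment. We call $r$
\emph{achievable} if $r+\eps\ones$ can be guaranteed for each $\eps>0$, where $\ones$
is the all-ones vector. The minimax constant regret is
\[
V_K:=\inf\{R: R\ones\text{ is achievable with $K$ experts}\}.
\]

Say that $p$ is \emph{at least as informative} as $p'$ if $W_{p'}$ is $W_p$ followed
by some further channel \cite{Blackwell}.

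\begin{definition}
The feedback is \emph{ordered} if, of any two predictions, one is at least as
informative as the other.
\end{definition}

Full feedback ($y=x$) is ordered. So are a fixed noisy channel, a label that is
revealed with any probability $g(p)$, labels that can be bought for a fee, and the
censored observation $\min\{x,p\}$.

By an \emph{entropy} we mean a convex function $\Phi:\DT\to\R$. Its Bregman divergence
is $D_\Phi(\nu,\mu)=\Phi(\nu)-\Phi(\mu)-\inner{\nabla\Phi(\mu),\nu-\mu}$, with any
subgradient in place of $\nabla\Phi(\mu)$ when $\Phi$ is not differentiable. The
result we build on is the following, with its hypothesis in the form given by
\cite[Lemma 4]{RFW}.

\begin{theorem}[{\cite[Theorem 2]{RFW}}]\label{thm:rfw}
Let feedback be full and let $\Phi$ be differentiable. Suppose that for all $\mu$ and
all advice $(p_\theta)$ some prediction $p$ satisfies
\begin{equation}\label{eq:rfw}
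\ell_x(p)\le\sum_\theta\nu_\theta\ell_x(p_\theta)+D_\Phi(\nu,\mu)
\qquad(x\in X,\ \nu\in\DT).
\end{equation}
Then for each prior $\pi$ the player can guarantee $r_\theta=D_\Phi(\delta_\theta,\pi)$.
\end{theorem}

\subsection{Contributions}

Theorem~\ref{thm:rfw} assumes full feedback and needs an admissible entropy to be
supplied. Our main theorem allows any ordered feedback, constructs the entropy, and
shows that no strategy does appreciably better. Its only other hypothesis,
$V_2<\infty$, is necessary for constant regret. Define
\begin{equation}\label{eq:psi}
\psi(u):=\inf\{ur_1+(1-u)r_2:(r_1,r_2)\text{ is achievable with two experts}\}
\end{equation}
for $u\in[0,1]$. Definition~\ref{def:mix} below extends $\Phi$-mixability to games
with feedback.

\begin{theorem}\label{thm:main}
Suppose that feedback is ordered and $V_2<\infty$. Put
$\Phi_\psi(\mu):=-\sum_\theta\psi(\mu_\theta)$. The following hold for every $K$ and
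every $\pi\in\ri\DT$.
\begin{enumerate}
\item[(i)] The game is $\Phi_\psi$-mixable, and
$r_\theta=D_{\Phi_\psi}(\delta_\theta,\pi)$ is achievable. This bound has
$\inner{\pi,r}=\sum_\theta\psi(\pi_\theta)$.
\item[(ii)] Every achievable $r$ satisfies
$\inner{\pi,r}\ge\frac12\sum_\theta\psi(\pi_\theta)$ and, for all $0<\gamma<1/7$,
\[
\inner{\pi,r}\ge(1-7\gamma)\sum_\theta\psi(\pi_\theta)-110\,\gamma^{-8}V_2 .
\]
\item[(iii)] $V_K=(1+o(1))K\psi(1/K)$ as $K\to\infty$, uniformly over games. More
precisely,
\[
\max\Bigl\{\tfrac12,\ 1-117\lfloor\log_2K\rfloor^{-1/9}\Bigr\}\,K\psi(1/K)
\le V_K\le K\psi(1/K).
\]
\end{enumerate}
\end{theorem}

The quantity $K\psi(1/K)$ is the infimum of $r_1+(K-1)r_2$ over two-expert bounds.
One can think of $K$ contests, each between one expert and the rest of the pool. The
regret to an expert is $r_1$ from its own contest and $r_2$ from each of the others.
The theorem says that all these contests can be played at once, and that nothing
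more can be saved at leading order. Without the ordering it fails by a factor of
order $K/\log K$ (Proposition~\ref{prop:unordered}).

The reduction makes exact constants computable. For real $k\ge2$ and
$0<\alpha\le k-1$, the \emph{$(k,\alpha)$-game} has $X=\{0,1\}$, $\cP=[0,1]$ and the
proper loss
\[
\ell_x(p)=(k-1)p^k-kp^{k-1}x+x ,
\]
which is the square loss when $k=2$. The outcome is revealed with probability
$p^\alpha$, and otherwise the signal is blank. Put
\begin{equation}\label{eq:consts}
\beta=1-\frac\alpha k,\qquad
c=\beta^{-\beta}\Bigl(\frac{k-1}{1-\beta}\Bigr)^{1-\beta},\qquad
C=c\sup_{0<v\le1}\frac{v^{k\beta}}{1-(1-v)^\beta}.
\end{equation}

\begin{theorem}\label{thm:tsallis}
In the $(k,\alpha)$-game, $\psi(u)=(C+o(1))u^\beta$ as $u\to0$, and
\[
V_K=(C+o(1))K^{\alpha/k}.
\]
If $\alpha=k-1$ then $C=k^2$. In particular, square loss with observation probability
$p$ has $V_K=(4+o(1))\sqrt K$. None of these games is $(-H/\eta)$-mixable, for any
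$\eta>0$ or any $K\ge2$.
\end{theorem}

So every growth exponent in $(0,1)$ occurs, and the leading term of the optimal entropy
is then the Tsallis entropy $-C\sum_\theta\mu_\theta^\beta$.

\subsection{Related Work}

With full feedback, an $\eta$-mixable loss has regret at most $\eta^{-1}\log K$
\cite{Vovk98}. Under Vovk's regularity assumptions the best such $\eta$ gives the
optimal constant for each $K$, by a theorem of Watkins presented in \cite{VZ}. Our
results do not lower that constant. Generalised mixability was introduced in
\cite{RFW} and developed in \cite{RFWM}. Mhammedi and Williamson \cite{MW} showed,
under smoothness assumptions, that $\Phi$-mixability implies classical mixability and
that Shannon entropy gives the best bound. Theorem~\ref{thm:tsallis} shows that both
conclusions depend on full feedback, and Theorem~\ref{thm:main} supplies the entropy
that takes the place of Shannon's.

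In partial monitoring, the comparison of one-round regret with information gain is
due to Russo and Van Roy \cite{RVR}. Lattimore and Szepesv\'ari \cite{LS} measured the
information by a general Bregman divergence. Lattimore and Gy\"orgy \cite{LG} converted
such comparisons into adversarial algorithms by a minimax argument. Lower bounds in
terms of related quantities appear in \cite{FRSS,Lattimore}. The latter paper
determines the exponent of $T$ in games with finitely many actions, but not
subpolynomial factors. Our Lemma~\ref{lem:achieve} adapts the argument of \cite{LG}.
Lemma~\ref{lem:value} is an instance of the principle that the value of a game is
itself an admissible potential, as in \cite{RSS}. We use these two lemmas as tools,
and our contribution is the evaluation of that value.

Sets of achievable regret vectors were studied for absolute loss by Koolen
\cite{Koolen}. The $(k,\alpha)$-games are probabilistic versions of apple tasting
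\cite{HLL}, where classification loss admits regret $O(\sqrt{T\log K})$ \cite{RSRT}.
Tsallis entropies are familiar from $\sqrt T$ bounds for bandits \cite{AB,ALT}. We know
of no earlier reduction of the optimal constant regret to two experts under
prediction-dependent feedback.

\section{Generalised Mixability With Feedback}

If the outcome is random and $\nu$ in \eqref{eq:rfw} is a posterior distribution over
experts, then the inequality compares regret with information. That form of the
condition still makes sense when the outcome is hidden.

\subsection{Preliminaries}

For $q\in\DX$ let $L(q)=\inf_p\inner{q,\ell(p)}$ be the Bayes risk. The excess risk
$d(q,p)=\inner{q,\ell(p)}-L(q)$ is nonnegative and convex in $q$.

An \emph{experiment} $e=(\mu,(q_\theta))$ consists of a prior $\mu\in\DT$ and
distributions $q_\theta\in\DX$. Its marginal is $\bar q=\sum_\theta\mu_\theta q_\theta$.
The regret of $p$ in $e$ is
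\begin{equation}\label{eq:split}
\rho(e,p):=\sum_\theta\mu_\theta d(q_\theta,p)=d(\bar q,p)+\sigma(e),
\end{equation}
where $\sigma(e):=L(\bar q)-\sum_\theta\mu_\theta L(q_\theta)=\inf_p\rho(e,p)\ge0$.

Draw $\theta\sim\mu$, $x\sim q_\theta$ and $y\sim W_p(\cdot|x)$, and let $\mu^y$ be the
posterior of $\theta$ given $y$. For concave $F$, the information in the sense of
DeGroot \cite{DeGroot} is
\[
I_F(e,p):=F(\mu)-\E F(\mu^y)\ge0 .
\]
It is linear in $F$ and vanishes for affine $F$. We use two further properties.

\emph{Data processing.} Passing the signal through a channel that does not depend on
$\theta$ cannot increase $I_F$. Indeed, the new posterior is a conditional expectation
of the old one, so Jensen's inequality applies.

\emph{Touching.} If $G\le F$ at all possible posteriors and $G(\mu)=F(\mu)$, then
$I_G(e,p)\ge I_F(e,p)$.

For two experts we identify the simplex with $[0,1]$. We write $(u;q_0,q_1)$ for the
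experiment with weight $1-u$ on $q_0$ and weight $u$ on $q_1$.

\subsection{$\Phi$-Mixability}

\begin{definition}\label{def:mix}
A concave function $F$ \emph{covers} an experiment $e$ if
\[
\inf_{p\in\cP}\bigl[\rho(e,p)-I_F(e,p)\bigr]\le0 .
\]
The game is \emph{$\Phi$-mixable} if $-\Phi$ covers every experiment with prior in
$\ri\DT$.
\end{definition}

Under full feedback, \eqref{eq:rfw} implies this condition. To see it, choose advice
with $d(q_\theta,p_\theta)\le\eps$, put $\nu=\mu^x$, and average over $x\sim\bar q$.
Since $\E\mu^x=\mu$, the result is $\rho(e,p)\le I_{-\Phi}(e,p)+\eps$.

\begin{lemma}\label{lem:achieve}
Let the game be $\Phi$-mixable, and put
$F(\nu)=\sum_\theta\nu_\theta\Phi(\delta_\theta)-\Phi(\nu)$. Every vector in
\[
B:=\{r\in\R^\Theta:\inner{\nu,r}\ge F(\nu)\text{ for all }\nu\in\DT\}
\]
is achievable. For $\pi\in\ri\DT$, the vector $r_\theta=D_\Phi(\delta_\theta,\pi)$ lies
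in $B$ and has $\inner{\pi,r}=F(\pi)$.
\end{lemma}

\begin{proof}
For this $r$ we have $\inner{\nu,r}-F(\nu)=D_\Phi(\nu,\pi)$, which proves the last
assertion. The set $B$ is convex. It lies in $[0,\infty)^\Theta$ because
$F(\delta_\theta)=0$.

Fix $s\in B$, advice $(p_\theta)$ and $\eps>0$. To each $p\in\cP$ and each family
$(r^y)_{y\in Y}$ in $B$ associate the matrix
\[
M(\theta,x)=\ell_x(p)-\ell_x(p_\theta)+\sum_yW_p(y|x)\,r^y_\theta-s_\theta .
\]
We claim that some convex combination of these matrices has all entries below $\eps$.
Otherwise, separating their convex hull from the set of matrices with all entries
below $\eps$ gives a distribution $\xi$ on $\Theta\times X$ with $\inner{\xi,M}\ge\eps$
for all $M$. The entries of the matrices $M$ have a common lower bound. So, after mixing
in a little of the uniform distribution, we may assume that $\xi$ has full support and
$\inner{\xi,M}\ge\eps/2$ for all $M$.

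Write $\xi(\theta,x)=\mu_\theta q_\theta(x)$, which defines an experiment $e$. All its
posteriors have full support. Given $p$, we can therefore choose $r^y\in B$ with
$\inner{\mu^y,r^y}=F(\mu^y)$ for each possible signal. As $\inner{\mu,s}\ge F(\mu)$,
\[
\eps/2\le\inner{\xi,M}\le\rho(e,p)+\E F(\mu^y)-F(\mu)=\rho(e,p)-I_{-\Phi}(e,p).
\]
This holds for every $p$, contrary to mixability. The claim follows.

The player keeps a state $s^t\in B$, starting from the target vector $s^0$. In round $t$
it applies the claim to $s^{t-1}$ and the current advice, with tolerance $\eps2^{-t}$.
Terms with the same $p$ can be merged because $B$ is convex. It draws $p^t$ according to
the weights of the combination and sets $s^t$ to the associated $r^{y^t}$. Summing the
inequalities over rounds bounds the expected regret to $\theta$ by
$s^0_\theta-\E s^T_\theta+\eps\le s^0_\theta+\eps$.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:rfw} the step in this proof is explicit. Let
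$\mu$ minimise $\inner{\nu,s}-F(\nu)$ over $\nu$. First-order optimality gives
$\inner{\nu,s}-F(\nu)\ge D_\Phi(\nu,\mu)$. With $p$ from \eqref{eq:rfw}, the vectors
$r^x_\theta=s_\theta+\ell_x(p_\theta)-\ell_x(p)$ then lie in $B$ and make $M=0$. This
recovers Theorem~\ref{thm:rfw} with no $\eps$, no randomisation and no restriction on $X$.

For lower bounds we use the support function of the achievable set,
\[
\Psi(\mu):=\inf\{\inner{\mu,r}:r\text{ is achievable}\}\qquad(\mu\in\DT).
\]

\begin{lemma}\label{lem:value}
Suppose that some vector is achievable. Then $\Psi$ is finite, nonnegative and concave.
It covers every experiment, including those with priors on the boundary. Moreover,
$\Psi(\delta_\theta)=0$ and $V_K=\max\Psi=\Psi(\ones/K)$.
\end{lemma}

\begin{proof}
Achievable vectors are nonnegative, as we may take $T=0$. The first assertion follows.

Fix an experiment $e$, a strategy guaranteeing $r$, and first-round advice with
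$d(q_\theta,p_\theta)\le\eps$. Let $P$ be the distribution of the first prediction. For
each pair $(p,y)$ that can occur under some outcome, let $r^{p,y}_\theta\ge0$ be the
supremum, over horizons and environments, of the expected regret to $\theta$ of the
strategy's continuation after $(p,y)$. For all $\theta$ and $x$,
\begin{equation}\label{eq:dp}
r_\theta\ge\sum_pP(p)\Bigl[\ell_x(p)-\ell_x(p_\theta)+\sum_yW_p(y|x)\,r^{p,y}_\theta\Bigr].
\end{equation}
Indeed, the environment can play $x$ and then approach the supremum in each of the
finitely many branches. It pads the branches to a common length with rounds in which
$\theta$'s advice is arbitrarily close to optimal for the outcome played. These rounds
lower the regret by an arbitrarily small amount.

By \eqref{eq:dp} each vector $r^{p,y}$ is finite, and the continuation guarantees it.
Averaging \eqref{eq:dp} with weights $\mu_\theta q_\theta(x)$ thus gives
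\[
\inner{\mu,r}\ge\sum_pP(p)\bigl[\rho(e,p)+\E\Psi(\mu^y)\bigr]-\eps
\ge\inf_p\bigl[\rho(e,p)+\E\Psi(\mu^y)\bigr]-\eps .
\]
Letting $\eps\to0$ and taking the infimum over $r$ shows that $\Psi$ covers $e$.

Lemma~\ref{lem:achieve} with $\Phi=-\Psi$ now gives
$\Psi(\pi)\le\Psi(\pi)-\sum_\theta\pi_\theta\Psi(\delta_\theta)$ on $\ri\DT$. Hence
$\Psi(\delta_\theta)=0$. The same lemma shows that $(\max\Psi)\ones$ is achievable, and
no smaller multiple of $\ones$ is, by the definition of $\Psi$. Finally, $\Psi$ is
symmetric and concave, so it is largest at the uniform distribution.
\end{proof}

The function $\psi$ in \eqref{eq:psi} is $\Psi$ for two experts. When $V_2<\infty$ it is
therefore concave and symmetric about $1/2$, with $\psi(0)=\psi(1)=0$ and
$\max\psi=\psi(1/2)=V_2$. It covers every two-expert experiment.

\section{The Optimal Entropy}

We assume $V_2<\infty$ and compare $\Psi$ with
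\[
S(\mu):=\sum_\theta\psi(\mu_\theta)=-\Phi_\psi(\mu).
\]

\subsection{One Expert Against the Rest}

Each expert's contest with the rest of the pool recommends a prediction. The most
informative of these predictions serves all the contests. The argument works in slightly
greater generality than we need.

\begin{lemma}\label{lem:upper}
If $\cP$ can be partitioned into $w$ sets on each of which feedback is ordered, then the
game is $w\Phi_\psi$-mixable.
\end{lemma}

\begin{proof}
Let $e$ have prior $\mu\in\ri\DT$. Define $e_\theta=(\mu_\theta;q_{-\theta},q_\theta)$,
where $q_{-\theta}=\sum_{j\ne\theta}\mu_jq_j/(1-\mu_\theta)$. Each $e_\theta$ has marginal
$\bar q$, and its posterior is the $\theta$-coordinate of the posterior in $e$. Hence
\[
I_S(e,p)=\sum_\theta I_\psi(e_\theta,p).
\]
Also $\rho(e,p)\le\sum_\theta\rho(e_\theta,p)=Kd(\bar q,p)+\sum_\theta\sigma(e_\theta)$.
Taking the infimum over $p$ gives $\sigma(e)\le\sum_\theta\sigma(e_\theta)$.

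Choose $a_\theta\in\cP$ with $\rho(e_\theta,a_\theta)\le I_\psi(e_\theta,a_\theta)+\eps$.
Group the experts according to which of the $w$ sets contains $a_\theta$. Some nonempty
group $A$ has $w\sum_{\theta\in A}\sigma(e_\theta)\ge\sigma(e)$. Let $p$ be a most
informative member of $\{a_\theta:\theta\in A\}$. By \eqref{eq:split} and data processing,
\begin{align*}
\rho(e,p)=d(\bar q,p)+\sigma(e)
&\le w\sum_{\theta\in A}\bigl[d(\bar q,a_\theta)+\sigma(e_\theta)\bigr]\\
&\le w\sum_{\theta\in A}\bigl[I_\psi(e_\theta,p)+\eps\bigr]
\le wI_S(e,p)+wK\eps .\qedhere
\end{align*}
\end{proof}

In the other direction, the environment can hold the contests one after another.

\begin{lemma}\label{lem:chain}
Suppose that $\Psi$ is finite, and let $\nu_0,\nu_1\in\DT$ have disjoint supports. Then
$f(u)=\Psi((1-u)\nu_0+u\nu_1)$ covers every two-expert experiment, and
\begin{equation}\label{eq:chain}
f(u)\ge\psi(u)+(1-u)\Psi(\nu_0)+u\Psi(\nu_1).
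\end{equation}
Consequently $\Psi\ge S/2$ on $\ri\DT$, and $V_K\ge\lfloor\log_2K\rfloor V_2$.
\end{lemma}

\begin{proof}
Given $(u;q_0,q_1)$, use the prior $(1-u)\nu_0+u\nu_1$. Assign $q_1$ to the support of
$\nu_1$ and $q_0$ to the other experts. The regret is unchanged, and the posteriors stay
on the segment from $\nu_0$ to $\nu_1$. So $f$ covers $(u;q_0,q_1)$ by
Lemma~\ref{lem:value}. Lemma~\ref{lem:achieve}, for two experts and $\Phi=-f$, gives
\eqref{eq:chain}.

Number the experts and put $h(a,b)=(a+b)\psi(a/(a+b))$ for $a>0$, $b\ge0$. Split off the
experts one at a time using \eqref{eq:chain}, first in increasing and then in decreasing
order. This gives
\[
\Psi(\pi)\ge\sum_\theta h\Bigl(\pi_\theta,\sum_{j>\theta}\pi_j\Bigr),\qquad
\Psi(\pi)\ge\sum_\theta h\Bigl(\pi_\theta,\sum_{j<\theta}\pi_j\Bigr).
\]
The function $h(a,\cdot)$ is concave and vanishes at $0$, so it is subadditive. Adding
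the two bounds yields $2\Psi(\pi)\ge\sum_\theta h(\pi_\theta,1-\pi_\theta)=S(\pi)$.

For the last assertion, start from the uniform distribution on
$2^{\lfloor\log_2K\rfloor}$ experts and apply \eqref{eq:chain} repeatedly with $u=1/2$.
\end{proof}

The factor of two arises because a contest that identifies the right expert ends all the
later ones. To avoid it we must stop each contest while its expert still has small
posterior weight. The difficulty is that a single signal can move that weight from near
$0$ to $1$, and the hardest experiments may do exactly this. We show next that the
environment loses little by giving up such jumps.

\subsection{Keeping the Posterior Small}

Call $(u;q_0,q_1)$ \emph{$\tau$-bounded} if $uq_1(x)\le\tau\bar q(x)$ for all $x$. Its
prior, and its posteriors under every channel, then lie in $[0,\tau]$. So it makes sense
for a function defined only on $[0,\tau]$ to cover it.

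\begin{lemma}\label{lem:cap}
Let feedback be ordered and $0<\gamma,\tau\le1/2$. Let $f:[0,\tau]\to[0,\infty)$ be
concave with $f(0)=0$, and suppose that $f$ covers every $\tau$-bounded experiment. Then
\[
f(u)\ge(1-\gamma)\psi(u)-\frac{73\,V_2}{(\gamma\tau)^2}\,u\qquad(0\le u\le\tau).
\]
\end{lemma}

\begin{proof}
We may assume $V_2>0$. Put $N=1/(\gamma\tau)\ge4$ and $\chi(u)=u(1-u)$, so that $I_\chi$
is the variance of the posterior. Define
\[
G(u)=\begin{cases}
\min\{(1-\gamma)\psi(u),\ f(u)+NV_2u\},&0\le u\le\tau,\\
(1-\gamma)\psi(u),&1/N\le u\le1.
\end{cases}
\]
The formulas agree on the nondegenerate interval $[1/N,\tau]$, because $\psi\le V_2$.
Each is concave, so $G$ is concave on $[0,1]$. Also $G(0)=G(1)=0$. We will show that
\[
F:=\frac{G+72N^2V_2\,\chi}{1-\gamma}
\]
covers every $e=(u;q_0,q_1)$ with $0<u<1$. Lemma~\ref{lem:achieve} then gives
$\psi\le F$, which implies the result since $N+72N^2\le73N^2$.

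If $G(u)=(1-\gamma)\psi(u)$, touching gives $I_F(e,p)\ge I_\psi(e,p)$, and $F$ covers $e$.
Otherwise $u<1/N$ and $G(u)=f(u)+NV_2u$. In this case put $b=Nu<1$ and
$q_s=(1-s)q_0+sq_1$. We compare $e$ with two other experiments.

\emph{Step 1: a bounded experiment.} Let $e'=(u;q_{\gamma b},q_1)$. Since
$\gamma b=u/\tau$ and $u\le\tau$, its marginal is at least
$(u+(1-u)u/\tau)q_1\ge(u/\tau)q_1$. So $e'$ is $\tau$-bounded. For any $p$, the signal
in $e'$ can be generated from the signal in $e$: with probability $\gamma b$, replace it
by a fresh signal generated from $q_1$. Data processing and touching give
\begin{equation}\label{eq:step1}
I_G(e,p)\ge I_G(e',p)\ge I_f(e',p)\qquad(p\in\cP).
\end{equation}

\emph{Step 2: a balanced experiment near $q_0$.} The function
$\psi(s)+36V_2(s-\frac12)^2$ equals $V_2$ at $\frac12$, exceeds $V_2$ outside
$[\frac13,\frac23]$, and is continuous on that interval. It therefore has a global
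minimiser $u_*\in[\frac13,\frac23]$. Let $e''=(u_*;q_0,q_b)$. Its posterior has mean
$u_*$. Averaging the minimality inequality over this posterior gives
$I_\psi(e'',p)\le36V_2I_\chi(e'',p)$.

Let $n_s$ be the law of the signal under $p$ when $x\sim q_s$. Summing over the signals
with $n_0(y)+n_1(y)>0$, we have
\begin{align*}
I_\chi(e,p)&=u^2(1-u)^2\sum_y\frac{(n_1(y)-n_0(y))^2}{n_u(y)},\\
I_\chi(e'',p)&=u_*^2(1-u_*)^2\,b^2\sum_y\frac{(n_1(y)-n_0(y))^2}{n_{u_*b}(y)} .
\end{align*}
Since $u\le u_*b\le\frac23$, we have $n_{u_*b}\ge n_u/3$. Using $u_*(1-u_*)\le\frac14$
and $1-u\ge\frac34$, we get $I_\chi(e'',p)\le\frac13N^2I_\chi(e,p)$. Thus
\begin{equation}\label{eq:step2}
I_\psi(e'',p)\le12N^2V_2\,I_\chi(e,p)\qquad(p\in\cP).
\end{equation}

\emph{Step 3: choosing the prediction.} Pick $p'$ and $p''$ with
\[
\rho(e',p')\le I_f(e',p')+\eps,\qquad \rho(e'',p'')\le I_\psi(e'',p'')+\eps,
\]
and put $z=3\rho(e'',p'')$. Both weights in $e''$ are at least $\frac13$, so
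$d(q_s,p'')\le z$ for $s=0$ and $s=b$. By convexity this holds for all $s\in[0,b]$.
The function $A(s)=d(q_s,p')-d(q_s,p'')$ is affine, because the Bayes risks cancel. Hence
\[
d(q_{\gamma b},p')\ge A(\gamma b)=(1-\gamma)A(0)+\gamma A(b)\ge(1-\gamma)d(q_0,p')-z .
\]
It follows that $(1-\gamma)\rho(e,p')\le\rho(e',p')+z$. By \eqref{eq:split} and $u\le b$,
we also have
\[
\rho(e,p'')=d(q_u,p'')+\sigma(e)\le z+\rho(e,p').
\]
So both $p=p'$ and $p=p''$ satisfy $(1-\gamma)\rho(e,p)\le\rho(e',p')+2z$. Take the more
informative of the two. Data processing, \eqref{eq:step1} and \eqref{eq:step2} give
\begin{align*}
(1-\gamma)\rho(e,p)&\le I_f(e',p)+6I_\psi(e'',p)+7\eps\\
&\le I_G(e,p)+72N^2V_2I_\chi(e,p)+7\eps=(1-\gamma)I_F(e,p)+7\eps .
\end{align*}
As $\eps$ is arbitrary, $F$ covers $e$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:upper} with $w=1$ and Lemma~\ref{lem:achieve}, since
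$\Phi_\psi(\delta_\theta)=0$. In particular $\Psi$ is finite and $\Psi(\pi)\le S(\pi)$.
The first bound in (ii) is in Lemma~\ref{lem:chain}.

For the second bound put $\tau=\gamma^3$ and $A=73\gamma^{-8}V_2$. Consider any
$\mu\in\DT$ and any expert $\theta$ with $u:=\mu_\theta\le\tau$. Let $\mu[s]$ be obtained
from $\mu$ by giving $\theta$ weight $s$ and rescaling the other weights by a common
factor. On $[0,\tau]$ the function
\[
f(s)=\Psi(\mu[s])-\Bigl(1-\frac s\tau\Bigr)\Psi(\mu[0])-\frac s\tau\Psi(\mu[\tau])
\]
is concave and vanishes at both ends. It covers all $\tau$-bounded experiments by
Lemma~\ref{lem:chain}. Lemma~\ref{lem:cap} therefore gives
\begin{equation}\label{eq:onestep}
\Psi(\mu)\ge(1-\gamma)\psi(u)-Au+\E\Psi(\mu[U]),
\end{equation}
where $U$ takes values in $\{0,\tau\}$ and has mean $u$.

Call $\theta$ \emph{light} if $\pi_\theta\le\tau/2$. Starting from $\pi$, visit the light
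experts in turn, and at each visit make the random replacement $\mu\mapsto\mu[U]$. Every
unvisited expert $j$ has weight $Z\pi_j$, for a common factor $Z$ that starts at $1$.
Stop as soon as $|Z-1|>\gamma$. At each visit $Z\le\frac32$, so $u=Z\pi_\theta\le\tau$
and \eqref{eq:onestep} applies.

A visit changes $Z$ to $Z(1-U)/(1-u)$. Thus $Z$ is a martingale, and the conditional
variance of this step is at most
\[
\frac{Z^2u\tau}{(1-u)^2}\le\frac{(3/2)^3}{(1-\tau)^2}\,\tau\pi_\theta\le5\tau\pi_\theta .
\]
The final value of $Z$ has variance at most $5\tau$. By Chebyshev's inequality, all light
experts are visited with probability at least $1-5\tau/\gamma^2=1-5\gamma$.

At each visit $\psi(Z\pi_\theta)\ge(1-\gamma)\psi(\pi_\theta)$, because $\psi$ is concave,
vanishes at $0$ and is nondecreasing on $[0,\frac12]$. The values of $u$ sum to at most
$\frac32$. Iterating \eqref{eq:onestep} and using $\Psi\ge0$ gives
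\[
\Psi(\pi)\ge(1-\gamma)^2(1-5\gamma)\sum_{\theta\text{ light}}\psi(\pi_\theta)-\tfrac32A .
\]
There are at most $2/\tau$ other experts, and each contributes at most $V_2$ to $S(\pi)$.
Hence
\[
\Psi(\pi)\ge(1-7\gamma)S(\pi)-\tfrac32A-2\gamma^{-3}V_2
\ge(1-7\gamma)S(\pi)-110\gamma^{-8}V_2 ,
\]
which proves (ii).

For (iii) take $\pi$ uniform, so that $\Psi(\pi)=V_K$ and $S(\pi)=K\psi(1/K)$. The upper
bound and the factor $\frac12$ are already proved. With $m=\lfloor\log_2K\rfloor$,
Lemma~\ref{lem:chain} gives $V_2\le V_K/m\le S(\pi)/m$. Now use (ii) with
$\gamma=m^{-1/9}$. If this value is at least $1/7$, then $1-117m^{-1/9}<0$ and there is
nothing to prove.
\end{proof}

\subsection{The Role of the Ordering}

For feedback made of $w$ ordered families, Lemmas~\ref{lem:achieve}, \ref{lem:upper}
and~\ref{lem:chain} give
\[
\tfrac12K\psi(1/K)\le V_K\le wK\psi(1/K).
\]
This includes every game in which the signal is a deterministic function of $(p,x)$, with
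$w$ at most the number of partitions of $X$. In each such game, two experts determine the
order of growth of $V_K$. Some dependence on the feedback is unavoidable.

\begin{proposition}\label{prop:unordered}
For each $K$ there is a game with $K\psi(1/K)\le8(1+\log K)$ and $V_K\ge0.4K-1$.
\end{proposition}

\begin{proof}
Let $X$ be the standard basis of $\R^K$. A prediction is a pair $(m,z)$ with $m\in\DX$ and
$\|z\|_2\le1$. The loss is $\|x-m\|_2^2$, and the signal is a random sign with mean
$\inner{z,x}/2$.

In a two-expert experiment take $m=\bar q$ and a unit vector $z$ parallel to $q_1-q_0$. The
regret is $\sum_\theta\mu_\theta\inner{z,q_\theta-\bar q}^2$, which is at most $8I_H$ by
Pinsker's inequality. Lemma~\ref{lem:achieve} gives $\psi(u)\le8H(u,1-u)$, and the first
bound follows.

For the second, let expert $j$ always forecast the $j$th basis vector. Let $P_\theta$ be the
law of $K$ rounds of predictions and signals when the outcome is always the $\theta$th basis
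vector. Let $P_0$ be the law when the signals are fair coins. By the chain rule,
\[
\KL(P_0\|P_\theta)=\E_0\sum_{t=1}^K-\tfrac12\log\bigl(1-(z^t_\theta)^2/4\bigr)
\le\tfrac16\,\E_0\sum_{t=1}^K(z^t_\theta)^2 .
\]
The average over $\theta$ is at most $\frac16$. So the average total variation distance
between $P_0$ and $P_\theta$ is at most $\sqrt{1/12}<0.3$. The loss lies in $[0,2]$, and for
any fixed forecast its average over the $K$ outcomes is at least $1-1/K$. Averaged over
$\theta$, the player's expected loss under $P_\theta$ is thus at least $0.4-1/K$ in each
round. Expert $\theta$ has loss zero.
\end{proof}

\section{Tsallis Entropies and Exact Constants}

We now compute $\psi$ near zero for the $(k,\alpha)$-game. Identify a distribution on
$\{0,1\}$ with its mean. Then $L(q)=q-q^k$, and
\[
d(q,p)=q^k-kp^{k-1}q+(k-1)p^k
\]
is the Bregman divergence of $q\mapsto q^k$. With the constants in \eqref{eq:consts}, the
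weighted AM--GM inequality gives
\begin{equation}\label{eq:amgm}
(k-1)p^k+s\ge c\,p^\alpha s^\beta\qquad(p,s\in[0,1]).
\end{equation}
Equality holds when $p^k=s\alpha/((k-\alpha)(k-1))$, and this $p$ lies in $[0,1]$ because
$\alpha\le k-1$. The constant $C$ is finite, since $k\beta\ge1$ and
$1-(1-v)^\beta\ge\beta v$.

\begin{lemma}\label{lem:tsallis}
Let $N>1$ be large enough that $\kappa:=1-N^{\beta-1}/\beta>0$, and put
$\Lambda=k^2N^{k-1}$. The $(k,\alpha)$-game is $(-F)$-mixable for
\[
F(\mu)=\frac C\kappa\sum_\theta\mu_\theta^\beta+\Lambda H(\mu).
\]
\end{lemma}

\begin{proof}
Take an experiment $e$ with prior in $\ri\DT$, and write $m=\bar q$. If $m\in\{0,1\}$, the
prediction $m$ has zero regret. Otherwise $I_F(e,p)=p^\alpha\sum_\theta J_\theta$, where
\[
J_\theta=\frac C\kappa\,\mu_\theta^\beta
\bigl[1-q_\theta^\beta m^{1-\beta}-(1-q_\theta)^\beta(1-m)^{1-\beta}\bigr]
+\Lambda\mu_\theta\KL(q_\theta\|m).
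\]
Both terms are nonnegative. It suffices to find, for each $\theta$, a prediction $a_\theta$
with
\begin{equation}\label{eq:each}
d(m,a_\theta)+\mu_\theta d(q_\theta,m)\le a_\theta^\alpha J_\theta .
\end{equation}
Indeed, $\sigma(e)=\sum_\theta\mu_\theta d(q_\theta,m)$, so summing \eqref{eq:each} gives
$\rho(e,p)\le I_F(e,p)$ for $p=\max_\theta a_\theta$. Fix $\theta$, and write $u=\mu_\theta$
and $q=q_\theta$.

Suppose that $q\le Nm$. Take $a_\theta=m$ and put $M=\max\{q,m\}\le Nm$. Taylor's theorem
gives $d(q,m)\le\frac12k^2M^{k-2}(q-m)^2$ and $\KL(q\|m)\ge(q-m)^2/(2M)$. Therefore
\[
d(q,m)\le k^2M^{k-1}\KL(q\|m)\le\Lambda m^\alpha\KL(q\|m),
\]
which proves \eqref{eq:each}.

Suppose that $q>Nm$. Let $p_*$ give equality in \eqref{eq:amgm} for $s=uq^k$, and take
$a_\theta=\max\{m,p_*\}$. The formula for $d$ shows that $d(m,a_\theta)\le(k-1)p_*^k$ and
$d(q,m)\le q^k$. So the left side of \eqref{eq:each} is at most
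\[
c\,p_*^\alpha u^\beta q^{k\beta}\le a_\theta^\alpha\,Cu^\beta\bigl(1-(1-q)^\beta\bigr).
\]
The bracket in $J_\theta$ is at least $1-N^{\beta-1}q-(1-q)^\beta$. This is at least
$\kappa(1-(1-q)^\beta)$, because $\beta q\le1-(1-q)^\beta$. Again \eqref{eq:each} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tsallis}]
Lemmas~\ref{lem:tsallis} and~\ref{lem:achieve} give $V_2<\infty$ and
$\psi(u)\le(C/\kappa)u^\beta+\Lambda H(u,1-u)$. Letting $u\to0$ and then $N\to\infty$ shows
that $\limsup_{u\to0}\psi(u)/u^\beta\le C$.

Let $\lambda=\liminf_{u\to0}\psi(u)/u^\beta$, which is therefore finite. Fix $0<v<1$ and
consider $e=(u;0,v)$ with $0<u<1$. Young's inequality gives
$kp^{k-1}u^{1/k}v\le(k-1)p^k+uv^k$. Hence
\[
\rho(e,p)=(k-1)p^k+uv^k-kup^{k-1}v\ge(1-u^{1-1/k})\bigl((k-1)p^k+uv^k\bigr).
\]
So $\inf_p\rho(e,p)>0$. By \eqref{eq:amgm}, also $\rho(e,p)\ge p^\alpha J_0$, where
$J_0=(1-u^{1-1/k})\,c\,u^\beta v^{k\beta}$. Since $\psi(1)=0$, the information is
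$I_\psi(e,p)=p^\alpha J$ with
\[
J=\psi(u)-(1-uv)\,\psi\Bigl(\frac{u(1-v)}{1-uv}\Bigr)\ge0 .
\]
If $J<J_0$, then $\rho(e,p)-I_\psi(e,p)\ge(1-J/J_0)\rho(e,p)$ is bounded away from zero.
That is impossible because $\psi$ covers $e$. So $J\ge J_0$. Dividing by $u^\beta$ and
taking lower limits gives
\[
\lambda\ge c\,v^{k\beta}+(1-v)^\beta\lambda .
\]
Solving for $\lambda$ and taking the supremum over $v$ yields $\lambda\ge C$.

Thus $\psi(u)=(C+o(1))u^\beta$, and Theorem~\ref{thm:main}(iii) gives
$V_K=(C+o(1))K^{1-\beta}$. If $\alpha=k-1$, then $\beta=1/k$ and $c=k$, and the supremum in
\eqref{eq:consts} is $k$, approached as $v\to0$. So $C=k^2$.

Finally, $(-H/\eta)$-mixability would give $S(\pi)/2\le\Psi(\pi)\le H(\pi)/\eta$ on
$\ri\DT$. At $\pi=(u,\dots,u,1-(K-1)u)$ this would force $u^\beta=O(u\log(1/u))$ as
$u\to0$, which is false.
\end{proof}

\section{Future Work}

\subsection*{The second-order term}

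We have not optimised the error in Theorem~\ref{thm:main}(iii). For log loss with full
feedback, $K\psi(1/K)-V_K$ is at most $1$. We do not know how large this difference can be
under ordered feedback, even in the $(2,1)$-game.

\subsection*{Unordered feedback}

The games in Proposition~\ref{prop:unordered} have $K$ outcomes. It would be interesting to
know whether, for a fixed number of outcomes and arbitrary random feedback, $K\psi(1/K)$
determines $V_K$ up to logarithmic factors.

\subsection*{Computation and deviations}

The strategy of Lemma~\ref{lem:achieve} solves a minimax problem in every round, and its
guarantee holds in expectation for each expert. We make no claim about running time or about
bounds that hold with high probability. The separable form of $\Phi_\psi$ may help with both.

\end{document}
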